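# Data Assimilation in Operator Algebras over Unbounded Time Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum mechanical data assimilation (QMDA) approximates the Bayesian filter of a measure-preserving system by a recursion on $L\times L$ density matrices learned from $N$ samples. Its known consistency results cover a fixed number of forecast–analysis cycles, with $L\to\infty$ after $N\to\infty$. We show that the restriction on the number of cycles is necessary: for a Bernoulli shift, the scheme can become worse than a constant forecast after $O(\log L)$ cycles. We then remove the restriction by a rank-one correction, which returns the trace lost in each projection to the equilibrium state. The corrected scheme is a positivity-preserving quantum channel on the same matrix algebra. Its time-averaged error tends to zero uniformly in the length of the run, with no assumption of mixing, hyperbolicity, or filter stability. Moreover, $L$ and $N$ may grow at arbitrary relative rates if a scalar regularization parameter is sent to zero last.

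## 1. Introduction

A data assimilation system is built once, at a fixed resolution, and is then cycled for as long as observations arrive. Its skill is reported as an average over the whole run. A convergence theorem describes this use only if the resolution needed for a given accuracy is independent of the length of the run.

Freeman, Giannakis, Mintz, Ourmazd, and Slawinska [1] formulate data assimilation for a measure-preserving system $(X,\mu,\Phi)$ at three levels. The Bayesian filter acts on states of the abelian algebra $\mathfrak A=L^\infty(X,\mu)$. It embeds exactly into a quantum mechanical filter on $\mathfrak B=B(L^2(X,\mu))$. The latter is projected to a *matrix mechanical* filter on an $L\times L$ matrix algebra $\mathfrak B_L$. Their main result is that this discretization preserves positivity, is a quantum operation, and is asymptotically consistent, also when it is learned from data.

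In this paper, we obtain consistency over unbounded horizons. The obstacle is that the projection loses trace. Dividing by the remaining trace conditions the state on never having left the resolved subspace, and that event carries spurious information about the signal.

### 1.1. Previous work

QMDA was introduced by Giannakis [2], who proved convergence as $N\to\infty$ at fixed $L$ on bounded time intervals. Ref. [1, sections 2.5–2.6 and Appendix B] proves consistency of the forecast and analysis steps in the iterated limit, and hence of any fixed number of cycles. The recent survey [3] and comparative study [4] describe guarantees of these two kinds. To our knowledge, none is known that is uniform in the number of cycles.

For particle filters, Del Moral and Guionnet [5] obtained time-uniform bounds under mixing conditions on the transition kernel. Van Handel [6] proved uniform time-average consistency, the notion used here, for aperiodic positive Harris recurrent signals. These hypotheses exclude deterministic dynamics with a nonatomic invariant measure.

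The correction that we use is a known device. For Markov chains it is called fixed-state augmentation, and Wolf [7] proved convergence of the resulting stationary distributions. Sundar and Elliott [8] consider a reset completion of a truncated quantum instrument and give finite-horizon bounds for it. What is new here is its behavior as a filter, driven indefinitely by observations of the untruncated system.

The proofs also borrow Chung's maximal inequality [9], orbit parsing in the manner of Katznelson and Weiss [10], and a form of the gentle measurement lemma [11]. The passage from predictions of observations to estimates of the state follows the observability approach of refs. [12, 13].

### 1.2. Contributions

1. *Consistency over unbounded horizons.* The completed scheme converges to the Bayesian filter in time average, uniformly in the horizon, in the same iterated limit as in ref. [1] (Theorem 2.1(a, b)). No parameter has to be adapted to the dynamics.

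2. *Joint limit in resolution and sample size.* If the regularization parameter is sent to zero last, no relation between $L$ and $N$ is needed beyond $L\le N$ (Theorem 2.1(c)).

3. *A nonasymptotic information bound.* We bound the relative entropy per cycle, over all long horizons, in terms of the trace lost over one finite horizon (Proposition B.4).

4. *Necessity of a correction.* Under the same assumptions, the uncorrected scheme need not be consistent over unbounded horizons (Theorem 3.1).

## 2. Completing data assimilation to a quantum channel

Let $\Phi$ be a homeomorphism of a compact metric space $X$ that preserves a Borel probability measure $\mu$, for example the time-$\Delta t$ map of a flow. The signal is $x_n=\Phi^n(x_0)$ with $x_0\sim\mu$. Given the signal, the observations $Y_n\in Y$ are independent, with densities $y\mapsto g_y(x_n)$ relative to a measure $\lambda$ of finite mass $\Lambda$. Here,
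$$g_y=\psi(y,h(\cdot)):X\to[0,1]$$
is the effect associated with an observation map $h$ and a kernel $\psi$. For real $f\in C(X)$, the Bayesian estimate is
$$\bar f_n=\mathbb E[f(x_n)\mid Y_1,\dots,Y_n].$$
The standing assumptions are listed in Appendix A. They allow additive Gaussian or bump noise on any continuous $h:X\to\mathbb R^d$ whose delay coordinates determine the state.

### 2.1. Matrix mechanical data assimilation

Fix a training orbit. Let $X_N$ consist of its first $N$ points, let $\mu_N$ be the uniform measure on $X_N$, and let $\Phi_N$ be the cyclic successor map on $X_N$. We also allow $N=\infty$, meaning $(X_N,\mu_N,\Phi_N)=(X,\mu,\Phi)$. Expectations always refer to the test signal and its observations, with the training orbit held fixed.

On $L^2(\mu_N)$, let $U\xi=\xi\circ\Phi_N$ be the unitary Koopman operator, let $\pi f$ be multiplication by $f$, and put $M_y=\pi\sqrt{g_y}$. Let $\Pi$ be the orthogonal projection onto the span $H_{L,N}$ of the first $L$ basis functions. The first of these is the constant $\mathbf 1$, and $\rho_*=\langle\mathbf 1,\cdot\rangle\mathbf 1$ is the equilibrium state. Ref. [1] introduces the matrices
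$$\mathbf U=\Pi U\Pi,\qquad \mathbf F(y)=\Pi M_y^2\Pi,\qquad \mathbf F'(y)=\Pi M_y\Pi .$$
Starting from $\sigma_1=\rho_*$, its algorithm computes posteriors $\rho_n$ and priors $\sigma_{n+1}$ by
$$\rho_n\propto \mathbf F'(Y_n)\,\sigma_n\,\mathbf F'(Y_n),\qquad \sigma_{n+1}\propto\mathbf U^*\rho_n\mathbf U, \tag{2.1}$$
each normalized to unit trace. The estimate of $f(x_n)$ is $\hat f_n=\operatorname{tr}(\rho_n\,\pi f)$.

### 2.2. Trace-preserving discretization

We replace projection and renormalization by the channel
$$\mathcal C(A)=\Pi A\Pi+\operatorname{tr}\big((I-\Pi)A\big)\rho_* .$$
For $\epsilon\ge0$, define the analysis and forecast maps
$$\mathcal A_y\sigma=\frac{\mathcal C(M_y\sigma M_y)+\epsilon(\operatorname{tr}\sigma)\rho_*}{1+\epsilon\Lambda},\qquad \mathcal P\rho=\mathcal C(U^*\rho U).$$
These maps are completely positive, and both $\mathcal P$ and $\int\mathcal A_y\,d\lambda(y)$ preserve the trace. The *completed scheme* is $\sigma_1=\rho_*$, $\rho_n\propto\mathcal A_{Y_n}\sigma_n$, $\sigma_{n+1}=\mathcal P\rho_n$. With $\mathbf F$ and $\mathbf F'$ evaluated at $Y_n$, it reads
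$$
\begin{aligned}
\rho_n&=\frac{\mathbf F'\sigma_n\mathbf F'+\big[\operatorname{tr}\big(\sigma_n(\mathbf F-\mathbf F'^2)\big)+\epsilon\big]\rho_*}{\operatorname{tr}(\sigma_n\mathbf F)+\epsilon},\\
\sigma_{n+1}&=\mathbf U^*\rho_n\mathbf U+\big[1-\operatorname{tr}(\mathbf U^*\rho_n\mathbf U)\big]\rho_* .
\end{aligned}\tag{2.2}
$$
Before normalization, each step differs from (2.1) in a single matrix entry. The parameter $\epsilon$ protects against observations to which the training set gives zero likelihood. The estimate $\hat f_n$ is defined as before, so it is nonnegative whenever $f$ is.

### 2.3. Consistency over unbounded horizons

Define the worst time-averaged error over all horizons,
$$\mathcal E_f(L,N,\epsilon)=\sup_{T\ge1}\frac1T\sum_{n=1}^T\mathbb E\,|\hat f_n-\bar f_n| .$$

**Theorem 2.1.** *Under Assumptions A.1 and A.2, the scheme (2.2) satisfies the following for every real $f\in C(X)$.*

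*(a) For any $\epsilon_L\ge0$ tending to zero, including $\epsilon_L\equiv0$,*
$$\lim_{L\to\infty}\mathcal E_f(L,\infty,\epsilon_L)=0.$$

*(b) For any $\epsilon_L>0$ tending to zero,*
$$\lim_{L\to\infty}\limsup_{N\to\infty}\mathcal E_f(L,N,\epsilon_L)=0.$$

*(c) With $L$ and $N$ growing at arbitrary relative rates,*
$$\lim_{\epsilon\downarrow0}\ \lim_{L_0\to\infty}\ \sup_{L_0\le L\le N}\mathcal E_f(L,N,\epsilon)=0 .$$

*Proof.* See Appendix B. ∎

Applying the theorem to $f\circ\Phi^\tau$ covers forecasts at any fixed lead time $\tau$, computed from the projected multiplication operator of $f\circ\Phi^\tau$. Furthermore, by orthogonality,
$$\mathbb E(\hat f_n-f(x_n))^2-\mathbb E(\bar f_n-f(x_n))^2=\mathbb E(\hat f_n-\bar f_n)^2\le2\|f\|_\infty\,\mathbb E|\hat f_n-\bar f_n|.$$
The mean square error over a verification run therefore converges to the Bayes optimum, uniformly in the length of the run.

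The proof regards the scheme as a probability model for the observations. The projected state vector can depart from the exact one only by losing trace, and lost trace starts a fresh copy of the filter. Even a small loss is enough, since the weight of the copy enters the log-likelihood only through its logarithm. This shows that the relative entropy per cycle vanishes. Observability then converts accurate predictions into accurate state estimates.

## 3. Bernoulli shift

Let $\mathsf A=\{0,1\}\times\{1,\dots,q\}$ and $X=\mathsf A^{\mathbb Z}$, with the uniform product measure and the shift $(\Phi x)(j)=x(j+1)$. Each letter consists of a bit and a label. We observe $h(x)=x(0)$ through a channel that reports the label exactly and flips the bit with probability $1/10$. Thus, $Y=\mathsf A$ and $\lambda$ is counting measure. The matrix $\psi$ is invertible, so Assumption A.1 holds.

Let $f(x)$ be the bit of $x(0)$. The Bayesian estimate is $9/10$ or $1/10$, according to the last observed bit.

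**Theorem 3.1.** *For this system there is a continuous, symmetric, strictly positive Markov kernel with positive, simple eigenvalues, and there are dimensions $L_m\ge2^m$, such that the following holds in its eigenbasis. For $m\ge3$, $L=L_m$, and $N=\infty$, the scheme (2.1) gives*
$$\hat f_n\le 72/q\qquad\text{for every } n\ge m\text{ and every observation sequence.}$$
*In particular, $\mathbb E|\hat f_n-\bar f_n|\ge 1/2-72/q$ for all $n\ge m$.*

*Proof.* See Appendix C. ∎

The constant forecast $1/2$ has error $2/5$. For large $q$, the uncorrected scheme thus does worse than ignoring the data after at most $\log_2L$ cycles. Theorem 2.1 applies to the completed scheme in the same basis. This basis is constructed for the purpose, and we make no claim of failure for the kernels used in the experiments of ref. [1].

## 4. Concluding remarks

Completing the projected operation to a channel does not change the limit over a fixed horizon. Over unbounded horizons, it turns a scheme that can fail into one that is consistent throughout the class of Appendix A.

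Theorem 2.1 controls time averages, not each individual cycle, and it gives no rate for $\mathcal E_f$. It assumes equilibrium initialization, as in the algorithm of ref. [1]. It also assumes that $\psi$ is the actual likelihood, whereas the fixed-horizon results apply to any prescribed observations of nonzero validity. Finally, (2.2) produces mixed states, so an update costs $O(L^3)$ operations, as in the density matrix version of QMDA.

## Appendix A. Assumptions

**Assumption A.1.** The system $(X,\mu,\Phi)$ is as in section 2, and the following hold.

(a) The map $h$ is continuous from $X$ to a metric space, and the sequence $(h(\Phi^jx))_{j\in\mathbb Z}$ determines $x$.

(b) The kernel $\psi:Y\times h(X)\to[0,1]$ is measurable, is continuous in its second argument, and satisfies $\int\psi(y,v)\,d\lambda(y)=1$ for all $v$. In particular, $1\le\Lambda<\infty$.

(c) The only finite signed measure $\alpha$ on $h(X)$ with $\int\psi(y,v)\,d\alpha(v)=0$ for $\lambda$-a.e. $y$ is zero.

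Part (a) is implied by the injectivity of a finite delay-coordinate map, which ref. [1] uses to obtain a complete basis from observations.

Parts (b) and (c) hold for additive noise in $\mathbb R^d$ with any continuous density $p$ such that $p^*(y)=\max_{v\in h(X)}p(y-v)$ is integrable. Take $d\lambda=p^*dy$ and $\psi(y,v)=p(y-v)/p^*(y)$ on $Y=\{p^*>0\}$. If $p*\alpha=0$, the Fourier transform of $\alpha$ vanishes near the origin. It is entire because $\alpha$ has compact support, so $\alpha=0$.

**Assumption A.2.**

(a) The functions $\phi_0=\mathbf 1,\phi_1,\dots$ are continuous and form an orthonormal basis of $L^2(\mu)$.

(b) The training orbit has distinct points, and $\mu_N\to\mu$ weakly. The vectors $\phi_{0,N}=\mathbf 1,\dots,\phi_{N-1,N}$ form an orthonormal basis of $L^2(\mu_N)$, and $\|\phi_{l,N}-\phi_l\|_{L^2(\mu_N)}\to0$ for each $l$.

We set $\phi_{l,\infty}=\phi_l$. Part (b) is needed only for finite $N$. For ergodic $\mu$, weak convergence holds for almost every training orbit. The convergence of the basis is the standing property of the kernel eigenfunctions in [1, Appendix B.1], where it holds in the uniform norm.

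## Appendix B. Finite-dimensional approximation

### B.1. Operators along observation sequences

The exact, projected, and completed cycles are
$$W_y=U^*M_y,\qquad K_y=\Pi U^*\Pi M_y,\qquad \mathcal I_y=\mathcal P\mathcal A_y .$$
For a word $w=(y_1,\dots,y_n)$, put $W_w=W_{y_n}\cdots W_{y_1}$, and define $K_w$ and $\mathcal I_w$ in the same way. We write $w_{i:j}$ for subwords and $dw$ for $d\lambda^n(w)$. Let
$$G_w^N=\prod_{j=1}^n g_{y_j}\circ\Phi_N^{j-1},\qquad G_w=G_w^\infty .$$
Then
$$W_w^*(\pi a)W_w=\pi\big(G_w^N\,(a\circ\Phi_N^n)\big),\qquad \int G_w^N\,dw=1. \tag{B.1}$$
Hence $\int\|W_w\xi\|^2dw=\|\xi\|^2$, and $\int\|W_wAW_w^*\|_1dw\le\|A\|_1$ for self-adjoint trace-class $A$. Since $\mathcal P\rho_*=\rho_*$,
$$(1+\epsilon\Lambda)\,\mathcal I_y\sigma=K_y\sigma K_y^*+\big[\operatorname{tr}(W_y\sigma W_y^*)-\operatorname{tr}(K_y\sigma K_y^*)+\epsilon\operatorname{tr}\sigma\big]\rho_* . \tag{B.2}$$

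The vector $(W_y-K_y)\xi$ is the sum of $U^*(I-\Pi)M_y\xi$ and $(I-\Pi)U^*\Pi M_y\xi$. The squared norms of these two vectors add up to $\|W_y\xi\|^2-\|K_y\xi\|^2$. Therefore,
$$\|(W_y-K_y)\xi\|^2\le2\big(\|W_y\xi\|^2-\|K_y\xi\|^2\big). \tag{B.3}$$

Let $\mathcal I=\int\mathcal I_y\,d\lambda$ and $\mathcal K\sigma=\int K_y\sigma K_y^*\,d\lambda$. The trace lost in one cycle, and the trace lost in $m$ cycles from equilibrium, are
$$\ell(\sigma)=\operatorname{tr}\sigma-\operatorname{tr}\mathcal K\sigma,\qquad \Delta(m)=1-\operatorname{tr}\mathcal K^m\rho_*=\sum_{j=0}^{m-1}\ell(\mathcal K^j\rho_*).$$

The true density of $Y_{1:n}$ is $P(w)=\int G_w\,d\mu$. The scheme defines another probability density, $Q(w)=\operatorname{tr}\mathcal I_w\rho_*$. We compare them through the relative entropy,
$$D_T=\mathbb E\log\frac{P(Y_{1:T})}{Q(Y_{1:T})}\ge0,\qquad R(L,N,\epsilon)=\sup_{T\ge1}\frac{D_T}T .$$
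If $R<\infty$, all denominators in (2.2) are almost surely positive.

**Lemma B.1.** *Fix a word $w$ and an integer $m$.*

*(a) As $L\to\infty$, uniformly over $L\le N\le\infty$, we have $\|K_w\mathbf 1\|^2\to P(w)$ and $\Delta(m)\to0$.*

*(b) For fixed $L$ and $\epsilon$, $Q(w)$ converges as $N\to\infty$ to its value at $N=\infty$.*

*Proof.* For $a\in C(X)$ and $L\ge L_0$, we have in $L^2(\mu_N)$
$$\|(I-\Pi)a\|^2\le\|a\|^2-\sum_{l<L_0}|\langle\phi_{l,N},a\rangle|^2,\qquad \|U^*a-a\circ\Phi^{-1}\|\le\frac{2\|a\|_\infty}{\sqrt N}.$$
As $N\to\infty$, the first bound tends to $\sum_{l\ge L_0}|\langle\phi_l,a\rangle_{L^2(\mu)}|^2$, which is small for large $L_0$. Thus, $\|K_ya-(\sqrt{g_y}\,a)\circ\Phi^{-1}\|\to0$ in the limit of part (a).

Since the $K_y$ are contractions, induction on the length $n$ of $w$ gives $\|K_w\mathbf 1-\sqrt{G_w}\circ\Phi^{-n}\|\to0$. Weak convergence of $\mu_N$ and invariance of $\mu$ prove the first claim. The second follows by dominated convergence.

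For (b), Assumption A.2 and the second displayed bound show that the matrices $\mathbf U,\mathbf F(y),\mathbf F'(y)$ converge. The number $Q(w)$ depends continuously on finitely many of them. ∎

### B.2. Relative entropy per cycle

In this subsection, $N=\infty$ and $\epsilon=0$. Extend the stationary process $(x_n,Y_n)$ to $n\in\mathbb Z$, and define
$$p_{n,k}=\frac{P(Y_{n-k:n})}{P(Y_{n-k:n-1})}\le1,\qquad \zeta_n=\sup_{k\ge0}\log\frac1{p_{n,k}},\qquad \gamma_r=\mathbb E\sup_{j,k\ge r}\Big|\log\frac{p_{0,j}}{p_{0,k}}\Big| .$$
These quantities do not depend on the scheme. The next lemma is classical [9].

**Lemma B.2.** *We have $\mathbb P(\zeta_n>u)\le\Lambda e^{-u}$, and $\gamma_r\to0$ as $r\to\infty$.*

*Proof.* For each $y$, the sequence $m_k(y)=\mathbb E[g_y(x_0)\mid Y_{-k:-1}]$ is a bounded martingale, and $p_{0,k}=m_k(Y_0)$. Its limit $m_\infty(y)$ is the density of $Y_0$ given the entire past. Stopping when $m_k(y)$ first falls below $e^{-u}$ gives
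$$\mathbb P(\zeta_0>u)=\int\mathbb E\big[m_\infty(y);\ \inf_km_k(y)<e^{-u}\big]\,d\lambda(y)\le\Lambda e^{-u}.$$
By Fubini's theorem and this bound, $p_{0,k}$ converges almost surely to a positive limit. The supremum defining $\gamma_r$ is dominated by the integrable variable $\zeta_0$, so $\gamma_r\to0$. ∎

For a word $w$ of length $n\ge1$, the trace returned for the first time at its last letter is
$$\kappa(w)=\|W_{y_n}K_{w_{1:n-1}}\mathbf 1\|^2-\|K_w\mathbf 1\|^2,\qquad \int\kappa(w)\,dw=\Delta(n)-\Delta(n-1).$$
Both terms in (B.2) are positive maps of $\sigma$. It follows that
$$Q(w)\ge\|K_w\mathbf 1\|^2,\qquad Q(ww')\ge\kappa(w)Q(w'), \tag{B.4}$$
where $Q=1$ on the empty word. When $P(w)>0$, set
$$Z(w)=\max\left\{\frac{\|K_w\mathbf 1\|^2}{P(w)},\ \max_{1\le j\le n}\frac{j^4\kappa(w_{1:j})}{P(w_{1:j})}\right\}.$$
Let $J=J(w)$ be the least $j<n$ whose term equals $Z(w)$, or $J=n$ if there is none. In either case, (B.4) yields
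$$Q(w)\ge Z(w)\,J^{-4}\,P(w_{1:J})\,Q(w_{J+1:n}). \tag{B.5}$$
The following lemma is the key estimate. Its first bound is independent of the length of the word and of the subspace.

**Lemma B.3.** *For all $n,m\ge1$ and $z>0$,*
$$\mathbb P\big(Z(Y_{1:n})\le z\big)\le12z,\qquad \mathbb P\big(J(Y_{1:n})<\min(m,n)\big)\le7m^2\sqrt{\Delta(m)} .$$

*Proof.* Let $A=\{w:P(w)>0,\ Z(w)\le z\}$. Its probability is $\int_A\|W_w\mathbf 1\|^2dw$. We use the telescoping identity
$$W_w\mathbf 1=K_w\mathbf 1+\sum_{j=1}^nW_{w_{j+1:n}}(W_{y_j}-K_{y_j})K_{w_{1:j-1}}\mathbf 1 .$$
The squared norm of the first term is at most $zP(w)$ on $A$, so its integral over $A$ is at most $z$.

For the $j$th summand, enlarge $A$ to the set where $\kappa(w_{1:j})\le zj^{-4}P(w_{1:j})$. This set depends only on the first $j$ letters, so integrating over the others removes the factor $W_{w_{j+1:n}}$ by (B.1). By (B.3), the integral of the squared norm is then at most $2zj^{-4}$. Minkowski's inequality gives
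$$\mathbb P(Y_{1:n}\in A)\le z\Big(1+\sqrt2\sum_{j\ge1}j^{-2}\Big)^2\le12z .$$

If $J<\min(m,n)$, then either $Z\le z$, or $j^4\kappa(Y_{1:j})>zP(Y_{1:j})$ for some $j<m$. By Markov's inequality, the total probability is at most $12z+m^4\Delta(m)/z$. Take the infimum over $z$. ∎

**Proposition B.4.** *Let $m,r\ge1$ and $\theta=2/m+7m^2\sqrt{\Delta(m)}$. If $r\theta\le1$, then for every $T\ge m$,*
$$\frac{D_T}{T}\le\gamma_r+r\theta\log\frac{e\Lambda}{r\theta}+5\theta\log\frac5\theta . \tag{B.6}$$
*Moreover, $R(L,\infty,0)\to0$ as $L\to\infty$.*

*Proof.* For $0\le t<T$, put $Z_t=Z(Y_{t+1:T})$ and $J_t=J(Y_{t+1:T})$. Starting at $t=0$, move from $t$ to $t+J_t$ until $T$ is reached. Let $\mathcal T$ be the set of visited times smaller than $T$. This cuts $Y_{1:T}$ into blocks.

Every block is the last one, or has length at least $m$, or starts at a time $t$ with $J_t<\min(m,T-t)$. Stationarity and Lemma B.3 give, for $T\ge m$,
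$$\mathbb E|\mathcal T|\le1+T/m+7m^2\sqrt{\Delta(m)}\,T\le\theta T .$$
Let $k(n)$ be the number of letters preceding $Y_n$ in its block. Iterating (B.5), we obtain, for every $T$,
$$\log\frac{P(Y_{1:T})}{Q(Y_{1:T})}\le\sum_{t\in\mathcal T}\log\frac1{Z_t}+4\sum_{t\in\mathcal T}\log J_t+\sum_{n=1}^T\log\frac{p_{n,n-1}}{p_{n,k(n)}} . \tag{B.7}$$

The cuts depend on future observations, so we need a bound that allows arbitrary dependence. Suppose that $T$ random variables $V_t$ satisfy $\mathbb P(V_t>u)\le Ce^{-u}$ for $u\ge0$. Let $S$ be a random set of their indices with $\mathbb E|S|\le\alpha T$, where $0<\alpha\le C$. Taking $u=\log(C/\alpha)$ gives
$$\mathbb E\sum_{t\in S}V_t\le u\,\mathbb E|S|+\sum_t\mathbb E(V_t-u)^+\le T\alpha\log\frac{eC}\alpha . \tag{B.8}$$

We now bound the expectations of the three terms in (B.7).

- The first is at most $T\theta\log(12e/\theta)$, by Lemma B.3 and (B.8).
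- The second is at most $4T\theta\log(e/\theta)$, because $\log J\le\theta J+\log(1/\theta)$ and the block lengths sum to $T$.
- In the third, the indices with $k(n)\ge r$ contribute at most $T\gamma_r$. There are at most $r|\mathcal T|$ other indices, and their summands are at most $\zeta_n$. By Lemma B.2 and (B.8), they contribute at most $Tr\theta\log(e\Lambda/(r\theta))$.

Since $12e^5<5^5$, this proves (B.6). By Lemma B.1, its right-hand side can be made arbitrarily small by choosing $r$, then $m$, and then $L$ large.

It remains to treat each fixed $T<m$. The right-hand side of (B.7) is at most $\sum_{t<T}\log^+(1/Z_t)+4T+\sum_{n\le T}\zeta_n$, which is bounded in $L^2$ uniformly in $L$. Also, $\log^+(P/Q)\to0$ almost surely, by (B.4) and Lemma B.1. Uniform integrability gives $D_T\to0$. ∎

### B.3. Data-driven approximation

**Lemma B.5.** *For any sequence of parameters $(L_i,N_i)$ with a common $\epsilon>0$,*
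$$\limsup_iR(L_i,N_i,\epsilon)\le\sup_{m\ge1}\ \limsup_i\frac{D_m^{(i)}}m .$$

*Proof.* Let $b=\epsilon/(1+\epsilon\Lambda)$ and $\beta=\log(1/b)$. For $\sigma\ge0$, we have $\mathcal I_y\sigma\ge b(\operatorname{tr}\sigma)\rho_*$. We also have $\operatorname{tr}\mathcal I_y\sigma\le\operatorname{tr}\sigma$, because $g_y\le1\le\Lambda$. Hence, for $w$ of length $n\ge1$,
$$b^n\le Q(w)\le1,\qquad Q(ww')\ge b\,Q(w)Q(w'). \tag{B.9}$$
Write $D_n=C_n-S_n$, where $C_n=-\mathbb E\log Q(Y_{1:n})$ and $S_n=-\mathbb E\log P(Y_{1:n})$. Then $0\le C_n\le n\beta$ and $C_{n+m}\le C_n+C_m+\beta$. The entropies $S_n$ are finite, nonnegative, and subadditive, so $S_n/n$ converges to its infimum $s$. Dividing $T$ by $m$ with remainder, we get
$$\frac{D_T}T\le\frac{D_m}m+\Big(\frac{S_m}m-s\Big)+\frac\beta m+\frac{m\beta}T .$$
The last three terms do not depend on $i$. Choose $m$, and then $T_0$, so that their sum is arbitrarily small for $T\ge T_0$. The finitely many $T<T_0$ are covered directly by the right-hand side of the claim. ∎

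**Corollary B.6.** *For $\epsilon\ge0$, we have $R(L,\infty,\epsilon)\le R(L,\infty,0)+\epsilon\Lambda$. For $\epsilon>0$,*
$$\limsup_{N\to\infty}R(L,N,\epsilon)\le R(L,\infty,\epsilon),\qquad \lim_{L_0\to\infty}\sup_{L_0\le L\le N}R(L,N,\epsilon)\le\epsilon\Lambda .$$

*Proof.* By (B.2), on words of length $m$ the density $Q$ is at least $(1+\epsilon\Lambda)^{-m}$ times its value at $\epsilon=0$. This proves the first bound.

For fixed $L$ and $\epsilon>0$, each $D_m$ converges to its value at $N=\infty$, by Lemma B.1(b), (B.9), and bounded convergence. Lemma B.5 gives the second bound.

In the joint limit, Lemma B.1(a) gives $\liminf Q(w)\ge(1+\epsilon\Lambda)^{-m}P(w)$. By (B.9) and Fatou's lemma, $\limsup D_m\le m\epsilon\Lambda$. Lemma B.5 gives the third bound. ∎

### B.4. Approximation of states

**Proposition B.7.** *Suppose that $L_i\to\infty$, $L_i\le N_i\le\infty$, $\epsilon_i\to0$, and $R(L_i,N_i,\epsilon_i)\to0$. Then $\mathcal E_f(L_i,N_i,\epsilon_i)\to0$ for every real $f\in C(X)$.*

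*Proof.* We suppress the index $i$. Call a uniformly bounded array of random variables $a_n\ge0$ *negligible* if
$$\sup_{T\ge1}\frac1T\sum_{n=1}^T\mathbb Ea_n\to0\qquad(i\to\infty).$$
Finite sums and square roots of negligible arrays are negligible. Taking $T=1$ shows that negligibility implies $\mathbb Ea_1\to0$. The integers $j,k,r$ below are fixed as $i\to\infty$, and sums over $j<r$ or $j<k$ start at $j=0$.

Write $\mathbb E_n$ for expectation given $Y_{1:n-1}$. Let $\nu_n$ be the corresponding conditional law of $x_n$, and let $\hat\nu_n$ be the probability measure on $X$ with $\hat\nu_n(a)=\operatorname{tr}(\sigma_n\,\pi a)$.

*Step 1: Predictions of observations.* The true and modeled conditional densities of $Y_{n:n+k-1}$ are $P_n(w)=\nu_n(G_w)$ and $Q_n(w)=\operatorname{tr}\mathcal I_w\sigma_n$. Put $\delta_{n,k}=\int|P_n-Q_n|\,dw$. Pinsker's inequality and the chain rule give
$$\sum_{n=1}^T\mathbb E\delta_{n,k}^2\le2\sum_{n=1}^T(D_{n+k-1}-D_{n-1})\le2k^2TR .$$
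Thus, $\delta_{n,k}$ is negligible. Moreover, $\sigma_{n+j}=\mathcal I_w\sigma_n/Q_n(w)$ at $w=Y_{n:n+j-1}$. Consequently, for every operator $0\le B\le I$,
$$\big|\mathbb E_n\operatorname{tr}(B\sigma_{n+j})-\operatorname{tr}(B\,\mathcal I^j\sigma_n)\big|\le\delta_{n,j}. \tag{B.10}$$

*Step 2: A criterion for negligibility.* Let $0\le B\le I$, possibly depending on $i$. We claim that $b_n=\operatorname{tr}(B\sigma_n)$ is negligible if both of the following hold.

(i) For each $j$, $\operatorname{tr}(B\,\mathcal I^j\rho_*)\to0$.

(ii) There is a constant $C$ such that, for each $r$, the sum $\sum_{j<r}\operatorname{tr}(B\,\mathcal I^j\sigma_n)$ is at most $C$ plus a negligible array.

Indeed,
$$\frac1T\sum_{n=1}^Tb_n\le\sum_{n=1}^{r-1}b_n+\frac1{rT}\sum_{n=1}^T\sum_{j<r}b_{n+j}.$$
The expectation of the first term on the right tends to zero, by (i) and (B.10) with $n=1$. By (ii) and (B.10), the expectation of the second is at most $C/r+o(1)$, uniformly in $T$. Since $r$ is arbitrary, the claim follows.

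*Step 3: The lost trace is negligible.* For a density matrix $\sigma$, (B.2) gives $\mathcal I\sigma\le\mathcal K\sigma+\rho_*$. By induction, $\mathcal I^j\sigma\le\mathcal K^j\sigma+\sum_{l=0}^{j-1}\mathcal K^l\rho_*$. Therefore,
$$\ell(\mathcal I^j\rho_*)\le\Delta(j+1),\qquad \sum_{j<r}\ell(\mathcal I^j\sigma)\le1+r\Delta(r),$$
where we used that $\sum_{j<r}\ell(\mathcal K^j\sigma)=1-\operatorname{tr}\mathcal K^r\sigma\le1$. Lemma B.1 and Step 2, with $B=I-\int K_y^*K_y\,d\lambda$, show that $\ell(\sigma_n)$ is negligible. So is $\ell(\sigma_{n+j})$, because $T+j\le(1+j)T$. By (B.10), $\ell(\mathcal I^j\sigma_n)$ is negligible as well.

*Step 4: Comparison with exact cycles.* First let $\epsilon=0$. For Hilbert–Schmidt operators,
$$\|AA^*-BB^*\|_1\le\|A-B\|_2(\|A\|_2+\|B\|_2).$$
Apply this to $A=W_y\sigma^{1/2}$ and $B=K_y\sigma^{1/2}$, where $\sigma$ is a density matrix. By (B.3) and the Cauchy–Schwarz inequality,
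$$\int\|W_y\sigma W_y^*-K_y\sigma K_y^*\|_1\,d\lambda\le2\sqrt{2\ell(\sigma)}.$$
The returned trace in (B.2) integrates to $\ell(\sigma)\le\sqrt{\ell(\sigma)}$. Restoring $\epsilon$ changes $\mathcal I_y\sigma$ by at most $2\epsilon\Lambda$ in integrated trace norm. Hence,
$$\int\|\mathcal I_y\sigma-W_y\sigma W_y^*\|_1\,d\lambda\le4\sqrt{\ell(\sigma)}+2\epsilon\Lambda . \tag{B.11}$$
The same argument with $(M_y,\Pi M_y)$ in place of $(W_y,K_y)$ gives the same bound for $\mathcal A_y\sigma-M_y\sigma M_y$, since the analysis step loses no more trace than the full cycle.

For $w$ of length $k$, put $\mathcal A_w=\mathcal A_{y_k}\mathcal I_{w_{1:k-1}}$ and $M_w=M_{y_k}W_{w_{1:k-1}}$. Telescope over the $k$ factors, with completed cycles acting before each difference and exact cycles after it. The exact cycles do not increase the integrated trace norm. Apply (B.11) to the normalized intermediate states, and then Jensen's inequality. This gives
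$$\int\|\mathcal I_w\sigma_n-W_w\sigma_nW_w^*\|_1dw\le d_{n,k},\qquad \int\|\mathcal A_w\sigma_n-M_w\sigma_nM_w^*\|_1dw\le d_{n,k}, \tag{B.12}$$
where
$$d_{n,k}=\sum_{j<k}\Big(4\sqrt{\ell(\mathcal I^j\sigma_n)}+2\epsilon\Lambda\Big)$$
is negligible by Step 3.

*Step 5: The end of the training orbit.* Let $\chi$ be the indicator of the last $k$ points of $X_N$, with $\chi=0$ if $N=\infty$. By (B.1) and (B.12),
$$\operatorname{tr}\big((\pi\chi)\,\mathcal I^j\sigma_n\big)\le\hat\nu_n(\chi\circ\Phi_N^j)+d_{n,j}.$$
For $n=1$, the right-hand side is at most $k/N+d_{1,j}\to0$. Also, $\sum_{j<r}\chi\circ\Phi_N^j\le k$ once $N\ge r$. By Step 2, $\hat\nu_n(\chi)$ is negligible.

At the other points of $X_N$, the first $k$ iterates of $\Phi_N$ and $\Phi$ agree. Let $\|f\|_\infty\le1$ and $a=f\circ\Phi^{k-1}$. Then (B.1) and (B.12) imply
$$\int\big|\operatorname{tr}\big((\pi f)\mathcal A_w\sigma_n\big)-\hat\nu_n(aG_w)\big|\,dw\le\eta_{n,k}:=d_{n,k}+2\hat\nu_n(\chi), \tag{B.13}$$
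and $\eta_{n,k}$ is negligible.

*Step 6: Priors.* The functions $a\in C(X)$ for which $|(\hat\nu_n-\nu_n)(a)|$ is negligible form a closed linear subspace $\mathcal O$. Taking $f=\mathbf 1$ in (B.13), we find
$$\int|(\hat\nu_n-\nu_n)(G_w)|\,dw\le\eta_{n,k}+\delta_{n,k}.$$
So $\mathcal O$ contains $\int u(w)G_w\,dw$ for every $k$ and every bounded measurable $u$ on $Y^k$.

By Assumption A.1(c) and the Hahn–Banach theorem, the functions $v\mapsto\int u(y)\psi(y,v)\,d\lambda(y)$ with $u$ bounded are dense in $C(h(X))$. Taking $u(w)$ of product form shows that $\mathcal O$ contains the algebra
$$\mathcal D=\operatorname{span}\Big\{\prod_{j<k}a_j\circ h\circ\Phi^j:\ k\ge1,\ a_j\in C(h(X))\Big\}.$$

*Step 7: Posteriors.* Let $f$ and $a$ be as in (B.13). At $w=Y_{n:n+k-1}$,
$$\hat f_{n+k-1}=\frac{\operatorname{tr}((\pi f)\mathcal A_w\sigma_n)}{Q_n(w)},\qquad \bar f_{n+k-1}=\frac{\nu_n(aG_w)}{P_n(w)} .$$
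The first ratio has modulus at most one, and we set it to zero where $Q_n(w)=0$. Integrating the absolute difference against $P_n$ and using (B.13), we obtain
$$\mathbb E_n|\hat f_{n+k-1}-\bar f_{n+k-1}|\le\delta_{n,k}+\eta_{n,k}+\int|(\hat\nu_n-\nu_n)(aG_w)|\,dw . \tag{B.14}$$
For $n=1$ we have $\hat\nu_1=\mu_N$ and $\nu_1=\mu$. Thus, (B.14) shows that the expected error at each fixed time tends to zero.

Now suppose that $a\in\mathcal D$. Then $aG_w\in\mathcal D\subseteq\mathcal O$ for every $w$. The integral in (B.14) is therefore negligible: move the supremum over $T$ inside the integral and use bounded convergence. This controls the time average over times at least $k$, and the earlier times were just treated. Hence $\mathcal E_f\to0$ for every $f$ in
$$\bigcup_{k\ge1}\mathcal D\circ\Phi^{1-k}.$$
This increasing union is a unital algebra, and it separates points by Assumption A.1(a). By the Stone–Weierstrass theorem, it is dense in $C(X)$. Since $|\mathcal E_f-\mathcal E_{f'}|\le2\|f-f'\|_\infty$, the proposition follows. ∎

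### B.5. Proof of Theorem 2.1

Proposition B.4 and Corollary B.6 give $R(L,\infty,\epsilon_L)\to0$. Part (a) follows from Proposition B.7.

If (b) failed, Corollary B.6 would provide $\eta>0$, $L_i\to\infty$, and $N_i\ge L_i$ with
$$\mathcal E_f(L_i,N_i,\epsilon_{L_i})>\eta,\qquad R(L_i,N_i,\epsilon_{L_i})\le R(L_i,\infty,\epsilon_{L_i})+1/i .$$
If (c) failed, it would provide $\eta>0$, $\epsilon_i\downarrow0$, and $i\le L_i\le N_i$ with
$$\mathcal E_f(L_i,N_i,\epsilon_i)>\eta,\qquad R(L_i,N_i,\epsilon_i)\le\epsilon_i\Lambda+1/i .$$
Either conclusion contradicts Proposition B.7. ∎

## Appendix C. Proof of Theorem 3.1

*The basis.* Give a letter cost 1 if its bit is 0, and cost 2 if its bit is 1. The *$m$-prefix* of a sequence is its shortest initial word of total cost at least $m$. Its length lies between $m/2$ and $m$.

Let $\mathcal G_m$ be the $\sigma$-algebra generated by $x(1),\dots,x(m)$ and the $m$-prefix of $(x(0),x(-1),\dots)$. These $\sigma$-algebras are finite and increasing, have clopen atoms, and together generate the Borel sets. Hence there is a real, continuous orthonormal basis with $\phi_0=\mathbf 1$ whose first $L_m$ elements span $L^2(\mathcal G_m)$, where $L_m\ge2^m$.

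Choose strictly decreasing $c_l>0$ with $\sum_{l\ge1} c_l\|\phi_l\|_\infty^2<1$. The kernel $1+\sum_{l\ge1}c_l\phi_l(x)\phi_l(x')$ has this eigenbasis and the stated properties. For $L=L_m$, the projection $\Pi$ is conditional expectation given $\mathcal G_m$, and it commutes with every $M_y$.

*The state.* Given observations $y_1,\dots,y_n$, put
$$\Psi_n(x)=\prod_{j=0}^{n-1}\sqrt{\psi(y_{n-j},x(-j))},\qquad\text{so that}\quad\Psi_n=M_{y_n}U^*\Psi_{n-1}.$$
By independence of the coordinates, $U^*\Pi\Psi_{n-1}$ is the conditional expectation of $U^*\Psi_{n-1}$ given $(x(j))_{j\ge0}$ and the $m$-prefix of $(x(-1),x(-2),\dots)$. That $\sigma$-algebra contains $\mathcal G_m$, so $\Pi U^*\Pi\Psi_{n-1}=\Pi U^*\Psi_{n-1}$. By induction, the posterior of (2.1) is the pure state along $\Pi\Psi_n$.

For every $y$, we have $(\int\sqrt{g_y}\,d\mu)^2=2/(5q^2)$. Thus, for $n\ge m$, the mass that $|\Pi\Psi_n|^2d\mu$ gives to the $m$-prefix $(v_0,\dots,v_{k-1})$ is
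$$(2q)^{-k}\Big(\frac2{5q^2}\Big)^{n-k}\prod_{j=0}^{k-1}\psi(y_{n-j},v_j)\ \propto\ \alpha^k\prod_{j=0}^{k-1}\psi(y_{n-j},v_j),\qquad \alpha=\frac{5q}4 .$$
The Bayesian posterior has the same form with $\alpha=1$. The extra factor favors long prefixes, and therefore the bit 0.

*The bias.* For $1\le b\le m-1$, let $S(b)$ be the sum of the weights $\alpha^k\prod_{j=1}^k\psi(y_{n-j},v_j)$ over all $b$-prefixes $(v_1,\dots,v_k)$. Separating the letter $v_0$, we see that the posterior odds of bit 1 against bit 0 are at most $9S(m-2)/S(m-1)$.

Write $S(m-2)=S_=+S_>$, according to whether the total cost of the word is $m-2$ or $m-1$. A word counted in $S_>$ ends with bit 1. Changing that bit to 0 maps these words injectively to words counted in $S_=$, and reduces the weight by a factor of at most 9. Hence $S_=\ge S(m-2)/10$.

Appending any letter to a word counted in $S_=$ produces an $(m-1)$-prefix. Since $\sum_v\psi(y,v)=1$,
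$$S(m-1)\ge\alpha S_=\ge\frac q8\,S(m-2).$$
The odds are therefore at most $72/q$, and so is $\hat f_n$. Finally, $\mathbb E\bar f_n=1/2$, which gives the stated error bound. ∎
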